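# Tight Error Bounds for the Network Scale-Up Method with Anonymous Tags

Claude

*Autonomous unpublished manuscript*

## Abstract

The Network Scale-Up Method (NSUM) infers the size $h$ of a hidden sub-population from the numbers of hidden contacts reported by a sample. Díaz-Aranda et al. proved that on an adversarial network with $n$ nodes it can be wrong by a factor $\Omega(\sqrt n)$, even if everyone answers. They asked what additional information removes this obstacle. We show that it suffices to split the counts by a random tag with $B$ values and pool them into one histogram, and we determine the limits of this design.

First, there is a sharp threshold at $h=B\ln B$. Suppose that each hidden node is known to at least $\delta$ nodes and that nobody knows more than a fraction $1/M$ of the hidden nodes. Below the threshold, $O\big(\frac n\delta\frac{\log^2(1/\epsilon)}{\log M}\big)$ respondents give error $1+\epsilon$ on every such network. In general, even collecting full names does not improve this order. Above the threshold, a census cannot distinguish $h$ from a size of order $n/(\delta\log^3 n)$.

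Second, when the visibilities of the hidden nodes differ by a factor of at most $\kappa$, we find the exact limiting minimax error. It is $\coth(L\operatorname{artanh}\kappa^{-1/2})$, where the integer $L$ is an explicit function of the survey parameters.

**Keywords:** Aggregated Relational Data; Network Scale-Up Method; Hidden Population; Minimax Error; Transmission Error

## 1 Introduction

Groups such as people who inject drugs are difficult to count, because their members are hard to reach and reluctant to identify themselves. NSUM [2, 10] instead asks a sample of the general population how many members of the group they know. The answers, called Aggregated Relational Data (ARD), contain no names and no statement about the respondent's own status.

The total of these answers measures the size of the group multiplied by its mean *visibility*, the number of people who would count a given member. The usual estimators replace this unknown factor by the degree of a typical person. They are biased when hidden people have unusual degrees or conceal their status from some contacts. The known remedies need information or assumptions from outside the counts. Multiplicity weighting [14] needs the visibility of each reported contact. Feehan and Salganik [7] need a second sample, drawn from the hidden group. Maltiel et al. [13] need external information on transmission, and Laga et al. [11] assume a regression model and perfect reporting.

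Díaz-Aranda et al. [4] showed that the difficulty is intrinsic. They proved small error bounds for networks in which contacts are chosen uniformly at random, and a worst-case lower bound of $\sqrt{(n-1)/2}$ for every deterministic estimator. They left open which further information from the respondents would overcome the worst case.

We study the question *"How many hidden people do you know whose tag is $b$?"* A tag is a coarse random attribute, such as a short hash of a telephone number. Coarse identifiers have been used before. Laska et al. [12] estimate population sizes from records that cannot be linked. Khan et al. [9] use hashed contacts in samples drawn from the hidden group, with consistency results for random networks and simulations of the effect of hashing. Favaro and Sesia [6] give Bayesian estimates of distinct counts from hashed samples. For samples with full identities, Valiant and Valiant [15] and Wu and Yang [17] determined the sample complexity of support size estimation, and Eriksson [5] treats unseen species when each observation is a set of bounded size. To our knowledge, neither the number of tags needed nor the minimax error of a tagged survey was known.

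**Our Contributions.** Our estimators use only the pooled histogram of reported tags. They need no degrees, no network model, and no sample of the hidden group.

- We locate a sharp threshold. Sizes up to $(1-\eta)B\ln B$ can be estimated accurately (Theorem 2), and sizes above $(1+\eta)B\ln B$ cannot be told apart (Theorem 1). Thus about $h/\ln h$ tags are necessary and sufficient, and about $\ln h$ hidden people may share each tag.
- Below the threshold, the histogram needs the same number of respondents as a survey that collects names, up to a constant factor (Theorems 2 and 3).
- For a bounded visibility ratio, we obtain the exact minimax error and the locations of its jumps (Theorem 4). The square-root error of untagged ARD is the first step of this staircase. On every even step, the optimum is attained without knowing the overall level of visibility.
- The error can tend to $1$ while the histogram reveals vanishingly little about a typical reported person (Proposition 1).

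Several tools are borrowed. The Chebyshev extrapolation and the moment-matching method come from [15, 17], and Theorem 3 adapts the lower bound of [17]. Taking the logarithm of an empirical transform is the idea of decompounding [3]. In a census, our first estimator reduces to linear counting [16]. Moment bounds on the number of classes go back to Harris [8]. The new steps are a decoding bound that holds up to the threshold on any network, and the matching lower bounds for tagged data.

## 2 Model and Definitions

**Network model.** As in [4], an instance is a directed graph $G=(V,E)$ on $n$ nodes together with a hidden set $H\subseteq V$ of size $h\ge1$. An edge $(u,v)$ means that $v$ knows $u$ and is aware of its status. Node $v$ has $R_v$ in-neighbors, of which $C_v$ are hidden. The *visibility* $d_u$ of $u\in H$ is its out-degree. Since $G$ is arbitrary, the model allows homophily, unusual degrees, and concealment, which removes edges.

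**Tags.** After the instance is fixed, each node $u$ receives an independent tag $\tau(u)\in\{1,\dots,B\}$, equal to $b$ with probability $p_b$. We take $p_b=1/B$ except in Lemma 1 and Theorem 1. Let $C_{v,b}$ be the number of hidden in-neighbors of $v$ with tag $b$.

**Sampling.** Each node joins the sample $S$ independently with a known probability $q$, and $m=qn$. This scheme and uniform sampling of a fixed size simulate each other, up to a factor $2$ in $m$ and a failure probability $e^{-\Omega(m)}$. Let $Z_u\sim\mathrm{Bin}(d_u,q)$ be the number of respondents who count $u\in H$. These variables are in general dependent.

**Definition 1.** We consider three kinds of data, each a function of the previous one.

- The *named data* list, for every $v\in S$, its in-neighbors with their statuses and tags.
- The *tagged ARD* give $(R_v,C_{v,1},\dots,C_{v,B})$ for every $v\in S$.
- The *histogram* consists of the totals $N_b=\sum_{v\in S}C_{v,b}=\sum_{u\in H:\,\tau(u)=b}Z_u$.

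**Estimators.** All our estimators are built from the first of the two functions
$$
\hat\Psi(z)=B\log\Big(\frac1B\sum_{b=1}^B z^{N_b}\Big),\qquad \Psi(z)=\sum_{u\in H}(z^{Z_u}-1),
$$
where $0^0=1$. Computing $\Psi$ would require names, but $\hat\Psi$ approximates it. Section 3 uses the Taylor coefficients of $\hat\Psi$ at $0$, and Section 4 uses those at $1$.

**Errors.** The error of an estimate $\hat h$ is $\mathcal E=\max(\hat h/h,\,h/\hat h)$, and it is infinite if $\hat h$ is undefined or not positive. It equals the error of the prevalence estimate $\hat h/n$ in [4].

Limits are taken as $n\to\infty$, and parameters not declared fixed may depend on $n$. The parameters $\delta$ and $\Delta$ are positive integers. We write "whp" for probability $1-o(1)$, $T_k$ for the Chebyshev polynomial of degree $k$, and $\|\cdot\|$ for the $\ell^1$ norm of a measure or of the coefficients of a power series. The distance between two laws is their total variation distance.

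**Lower Bound for Adversarial Instances.** Our lower bounds compare two random instances. Suppose that their data are at distance $o(1)$, and that for some $a$, whp, $h\le a$ in one and $h>\beta^2a$ in the other. Then every estimator has $\mathcal E>\beta$ with probability at least $1/2-o(1)$ on some instance.

Given a finite measure $\nu$ on the positive integers, define a random instance $\Pi(\nu,\Delta)$ as follows. Split $V$ into $U$ and $W$, with $|W|=\lceil n/2\rceil$. Independently for each $d$, create $\mathrm{Poisson}(\nu(d))$ groups. Each consists of $\Delta$ hidden nodes in $U$ and $d$ nodes in $W$ that know all of them. Place the groups disjointly and uniformly at random. Give each node $v$ that still has no in-neighbor the first $\Delta$ nodes of $W\setminus\{v\}$ as in-neighbors. Thus $R_v=\Delta$ for all $v$.

For two measures $\nu_1,\nu_2$ supported in $[1,d^*]$, put
$$
\psi_i(z)=\sum_d\nu_i(d)\big((1+q(z-1))^d-1\big).
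$$
If their moments of orders $1,\dots,L$ agree, the binomial theorem gives
$$
\psi_2-\psi_1=\sum_{j>L}c_j(z-1)^j,\qquad |c_j|\le(\|\nu_1\|+\|\nu_2\|)\frac{(qd^*)^j}{j!}.\tag{1}
$$
The next two lemmas are proved in Appendix B.

**Lemma 1.** *Let $\nu_1,\nu_2$ have the same first moment $\bar X\le n/8$, with $d^*=o(n)$, $\|\nu_i\|\to\infty$ and $\Delta\|\nu_i\|\le n/4$. Assume either that $q=1$, or that $q\le1/2$ and $qd^*\bar X=o(n)$. Then the groups of $\Pi(\nu_i,\Delta)$ fit in $V$ whp, and the following hold up to an additive $o(1)$.*

*(a) The distance between the named data is at most $\|\psi_2-\psi_1\|$.*

*(b) If $\Delta=1$, the distance between the tagged ARD is at most the distance between the two product laws whose $b$-th factors have generating functions $e^{p_b\psi_1}$ and $e^{p_b\psi_2}$.*

**Lemma 2.** *Let $\delta,s,L$ be positive integers. For $1\le x\le\coth^2\big(\frac\pi2\sqrt{\delta/s}\big)$ there are measures $\mu^{(x)}$ of mass $x$ on $\{\delta,\dots,\delta+sL^2\}$ whose moments of orders $1,\dots,L$ do not depend on $x$.*

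**Theorem 1.** *Fix $\eta\in(0,1)$. Suppose that $\sum_be^{-h_0p_b}\to0$ and $h_0\delta\ln^3n=o(n)$. Take any*
$$
h_1,h_2\in\Big[(1+\eta)h_0,\ \frac{\eta n}{300\,\delta\ln^3n}\Big].
$$
*There are two random instances that whp have all $d_u\ge\delta$, all $R_v=1$, and hidden sizes $(1+o(1))h_1$ and $(1+o(1))h_2$, and whose tagged ARD under full sampling are at distance $o(1)$.*

*Proof.* We give every tag a highly visible hidden node, whose random visibility masks the other nodes with that tag.

Let $L=\lfloor\ln n\rfloor$, $s=\lfloor n/(100h_0L^3)\rfloor$ and $w=4sL^2$. The hypotheses give $h_0\to\infty$ and $s/\delta\to\infty$. Let $K$ be the law of $\delta$ plus a sum of $L+1$ independent uniform variables on $\{0,\dots,w-1\}$. Its generating function satisfies
$$
\|(z-1)^{L+1}K(z)\|\le(2/w)^{L+1}.
$$
Put $x_i=(h_i-h_0)/(\eta h_0)$. Since $\coth y\ge1/y$, Lemma 2 applies to $x_i$ for large $n$, and $\mu^{(x_i)}$ is supported in $[\delta,w/2]$. Let
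$$
\nu_i=h_0K+\eta h_0\,\mu^{(x_i)}.
$$
These measures have masses $h_i$ and support in $[\delta,5sL^3]$. Their common first moment is the same as for $x_i=1$, so it is at most $10h_0sL^3\le n/10$. Hence Lemma 1(b) applies with $q=\Delta=1$.

Write $\psi_i=h_0(K(z)-1)+\phi_i(z)$. Taylor's formula reads
$$
z^d=\sum_{j\le L}\binom dj(z-1)^j+(z-1)^{L+1}P_d(z),\qquad P_d(z)=\sum_{0\le l<d-L}\binom{d-1-l}{L}z^l,
$$
and $\|P_d\|=\binom d{L+1}$. The terms with $j\le L$ cancel in $\phi_2-\phi_1$. Therefore
$$
\|K(\phi_2-\phi_1)\|\le n\Big(\frac2w\Big)^{L+1}\frac{(w/2)^{L+1}}{(L+1)!}=\frac{n}{(L+1)!}=o(1).
$$
Now $e^{p_bh_0(K-1)}=e^{-p_bh_0}+K\Gamma_b$ for a series with $\|\Gamma_b\|\le1$. Also,
$$
e^{p_b\phi_2}-e^{p_b\phi_1}=p_b(\phi_2-\phi_1)\int_0^1e^{p_b((1-y)\phi_1+y\phi_2)}\,dy,
$$
and the integral is a probability generating function. Since $\|\cdot\|$ is submultiplicative,
$$
\sum_b\|e^{p_b\psi_2}-e^{p_b\psi_1}\|\le2\sum_be^{-p_bh_0}+\|K(\phi_2-\phi_1)\|=o(1).
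$$
This sum bounds the distance between the product laws. ∎

For uniform tags with $B\to\infty$, we may take $h_0=(1+\eta)B\ln B$. Every estimator then has worst-case error $\Omega\big(\sqrt{n/(\delta B\ln^4n)}\big)$, even from a census. For $B=\delta=1$, the theorem recovers the lower bound of [4] up to logarithmic factors.

## 3 Error Bounds in Arbitrary Networks

A hidden node known to nobody cannot be counted. A node that alone knows half of $H$ is missed with probability $1-q$. Our only assumption on the network limits these two effects.

**Assumption 1.** $d_u\ge\delta$ for all $u\in H$, and $C_v\le h/M$ for all $v\in V$.

The instances of Theorem 1 satisfy it with $M=h_0$, so the assumption does not help untagged ARD.

### 3.1 Upper Bound on the Error

Given $\eta$, $M$ and $\epsilon$, set
$$
k=\Big\lfloor\frac{\eta\ln M}{32\ln(100/\eta)}\Big\rfloor,\qquad
\lambda_0=\frac{\log_2^2(6/\epsilon)}k,\qquad
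Q(x)=\frac{T_k\big(1+\frac{\lambda_0-x}{2k}\big)}{T_k\big(1+\frac{\lambda_0}{2k}\big)}.
$$
The estimator is
$$
\hat h=-\sum_{j=0}^kg_j\frac{\hat\Psi^{(j)}(0)}{j!},\qquad
g_j=\Big(\frac{1-q}q\Big)^j\sum_{i=0}^j(-1)^{j-i}\binom jiQ(qi).\tag{2}
$$

**Theorem 2.** *For every $\eta\in(0,1)$ there are $c,c',M_0>0$ with the following property. Let $M\ge M_0$ and $M^{-c}\le\epsilon\le1/4$. If an instance satisfies Assumption 1 and*
$$
h\le(1-\eta)B\ln B,\qquad m\ge c'\,\frac n\delta\,\frac{\ln^2(1/\epsilon)}{\ln M},
$$
*then the estimator (2) satisfies $\Pr[\mathcal E>1+\epsilon]\le13M^{-\eta/4}$.*

The proof is in Appendix C. Theorems 1 and 2 together show that the constant $1$ in the threshold $B\ln B$ is exact. For fixed $\epsilon$ and $M\to\infty$, the required sample is $o(n/\delta)$, so almost all hidden nodes may go unreported.

### 3.2 Sample Size

The sample size in Theorem 2 is optimal up to a constant, even among surveys that give up anonymity.

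**Theorem 3.** *Let $M\to\infty$, $M^{-1/3}\le\epsilon\le1/4$, $\delta\ge\ln^2(1/\epsilon)$ and $M\Delta+M\delta\ln^3M=o(n)$. Suppose that*
$$
m\le10^{-4}\,\frac n\delta\,\frac{\ln^2(1/\epsilon)}{\ln M}.
$$
*Then every estimator based on the named data has $\Pr[\mathcal E>1+\epsilon]\ge1/2-o(1)$ on some instance that satisfies Assumption 1 and has $M\Delta\le h\le5M\Delta$.*

*Proof.* Put $\ell=\ln(1/\epsilon)$, $L=\lceil\ln M\rceil$ and $s=\lceil100\delta/\ell^2\rceil\le101\delta/\ell^2$. Since $\coth y\ge1+2e^{-2y}$,
$$
\coth^2\big(\tfrac\pi2\sqrt{\delta/s}\big)\ge1+2\epsilon^{1/3}\ge1+5\epsilon.
$$
So Lemma 2 provides $\nu_1=2M\mu^{(1)}$ and $\nu_2=2M\mu^{(1+5\epsilon)}$. The numbers of groups in $\Pi(\nu_i,\Delta)$ have standard deviation $O(\sqrt M)=o(\epsilon M)$. Whp both instances therefore lie in the stated class, and their sizes are separated by a factor greater than $(1+\epsilon)^2$.

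We have $d^*=\delta+sL^2\le102\delta L^2/\ell^2$. Hence $qd^*\le L/(2e^3)$ and $\bar X=O(M\delta\ln^2M)$, so Lemma 1(a) applies. By (1) and $j!\ge(j/e)^j$,
$$
\|\psi_2-\psi_1\|\le7M\sum_{j>L}\frac{(2qd^*)^j}{j!}\le7M\sum_{j>L}e^{-2j}=o(1).\qquad∎
$$

In particular, the logarithmic sample size that [4] obtains for random networks does not extend to arbitrary ones, even with names.

## 4 Exact Error for Networks with Bounded Visibility Ratio

Theorem 1 uses very unequal visibilities. When their ratio is bounded, far fewer tags are useful, and the optimal error can be computed exactly.

### 4.1 The Minimax Error

Fix $\kappa>1$. Let $\mathcal I$ be the class of instances with
$$
h_0\le h\le2\kappa h_0,\qquad\delta\le d_u\le\kappa\delta\ \ (u\in H),\qquad C_v\le\Delta\ \ (v\in V).
$$
Let $\lambda=q\delta$, the expected number of reports of a node of visibility $\delta$. Let $t=\max(1,h_0/B)$, which measures how many hidden nodes share a tag. Define
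$$
\Lambda_j=\frac{h_0}{\max(\Delta,\,t^{j-1})}\Big(\frac\lambda{1+\lambda}\Big)^j
$$
and
$$
\beta_L=\coth\big(L\operatorname{artanh}\kappa^{-1/2}\big)=\frac{(\sqrt\kappa+1)^L+(\sqrt\kappa-1)^L}{(\sqrt\kappa+1)^L-(\sqrt\kappa-1)^L}.
$$
The quantity $\Lambda_j$ decreases with $j$. It acts as an effective sample size for the power sum $F_j=\sum_{u\in H}d_u^j$.

**Theorem 4.** *Fix an integer $L\ge1$ and suppose that $\Lambda_L\to\infty$.*

*(a) An estimator computed from the histogram and $q,\delta,\kappa,L$ has error at most $\beta_L+o(1)$ whp, uniformly over $\mathcal I$. If $L$ is even, the same holds for an estimator that does not use $\delta$.*

*(b) Suppose also that $\Lambda_{L+1}\to0$, $\delta\to\infty$ and $n\ge12\kappa h_0\delta$. For every fixed $\beta<\beta_L$, every estimator based on the tagged ARD has $\Pr[\mathcal E>\beta]\ge1/2-o(1)$ on some instance in $\mathcal I$.*

The proof is in Appendix D. As an example, let $B=h_0^{b}$, $\lambda=h_0^{-a}$ and $\Delta=h_0^{o(1)}$, with $h_0\to\infty$, $0<b<1$ and $0\le a<1$. Under the conditions on $\delta$ and $n$ in (b), the minimax error tends to $\beta_L$ with
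$$
L=\Big\lfloor\frac{2-b}{1+a-b}\Big\rfloor,
$$
provided that the fraction is not an integer. The first value, $\beta_1=\sqrt\kappa$, needs no tags. For $\kappa=9$, the successive optimal errors are $3,\ 5/3,\ 9/7,\ 17/15,\dots$

### 4.2 A Closed-Form Estimator

Let $N=\sum_bN_b$. The estimates of $F_1$ and $F_2$ constructed in Appendix D give
$$
\frac{\hat F_1^2}{\hat F_2}=\frac{N^2}{\sum_b(N_b-N/B)^2-(1-q)N}.\tag{3}
$$
The denominator is a second-moment sketch in the spirit of [1], corrected for sampling. If $\Lambda_2\to\infty$, then (3) is whp $(1+o(1))\,h/(1+\mathrm{cv}^2)$, where $\mathrm{cv}$ is the coefficient of variation of the visibilities. The mean visibility, which biases the classical estimators, has cancelled.

The condition $\Lambda_2\to\infty$ says that $\min(B,h_0/\Delta)\min(\lambda,1)^2\to\infty$. For constant $\lambda$, the number of tags may therefore grow arbitrarily slowly.

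### 4.3 Anonymity of the Histogram

Fix an instance and a sample, and let $D\ge1$ be the number of hidden nodes with $Z_u\ge1$. For such a node, let $\xi_u$ be the distance between the laws of $((N_b),\tau(u))$ and $((N_b),\tau')$, where $\tau'$ is the tag of a non-hidden node. It bounds the advantage of an observer who knows one person's tag and tries to decide whether that person was reported.

**Proposition 1.** *The average of $\xi_u$ over the $D$ reported nodes is at most $\frac32(NB/D^2)^{1/3}$.*

*Proof.* Let $y=Z_u$, and let $f_y$ be the number of hidden nodes reported exactly $y$ times. Reveal the numbers $X_b$ of these nodes with each tag, and the tags of all other hidden nodes. This determines the histogram, and $\tau(u)=b$ has conditional probability $X_b/f_y$. Hence
$$
\xi_u\le\tfrac12\sum_b\mathbb E|X_b/f_y-1/B|\le\tfrac12\sqrt{B/f_y}.
$$
By Cauchy–Schwarz, the nodes with $Z_u\le y_0$ contribute at most $\frac12\sqrt{BDy_0}$ to $\sum_u\xi_u$. There are at most $N/y_0$ other nodes. Take $y_0=(N^2/(BD))^{1/3}$. ∎

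In the class $\mathcal I$, take $\lambda$ constant, $\Delta=o(h_0)$ and $B=\lceil h_0/\ln h_0\rceil$. Every $\Lambda_j$ diverges, so the error can be made to tend to $1$. At the same time $N$ and $D$ are $\Theta(h)$ whp by Lemma 3, so the bound above tends to $0$. This is an average guarantee against an observer who does not know the other tags. It is weaker than differential privacy.

## 5 Conclusions and Future Work

Splitting ARD by a coarse random tag overcomes the worst case of [4], without a network model or access to the hidden group. The table summarizes the bounds, each under the hypotheses of its theorem.

| Case | Description | Bound | Theorem |
|---|---|---|---|
| $h\ge(1+\eta)B\ln B$ | Lower bound, census | $\mathcal E=\Omega\big(\sqrt{n/(\delta B\ln^4n)}\big)$ | 1 |
| $h\le(1-\eta)B\ln B$ | Sample size for $\mathcal E\le1+\epsilon$ | $O\big(\frac n\delta\frac{\ln^2(1/\epsilon)}{\ln M}\big)$ | 2 |
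| Named data | Sample size for $\mathcal E\le1+\epsilon$ | $\Omega\big(\frac n\delta\frac{\ln^2(1/\epsilon)}{\ln M}\big)$ | 3 |
| Visibility ratio $\kappa$ | Limiting minimax error | $\coth(L\operatorname{artanh}\kappa^{-1/2})$ | 4 |

The upper bounds assume uniform tags, correctly reported, and no false reports of hidden status. Relaxing these conditions would allow natural tags such as birthdays. The lower bounds use sparse directed networks, and smaller errors may be possible when awareness is known to be mutual. The transition windows $\Lambda_j=\Theta(1)$ remain open. The constants in Theorem 2 are not optimized, and the estimators have yet to be tested on survey data.

# Appendices

## A Concentration Bounds for the Histogram

The first lemma, a standard argument, handles the dependence created by the network.

**Lemma 3.** *If all $C_v\le\Delta$, then $\operatorname{Var}\sum_{u\in H}g(Z_u)\le\Delta\sum_{u\in H}\operatorname{Var}g(Z_u)$ for every real function $g$.*

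*Proof.* We may assume $q<1$. Expand each $g(Z_u)$ in the orthonormal basis
$$
\prod_{v\in A}\frac{\mathbf 1_{v\in S}-q}{\sqrt{q(1-q)}},\qquad A\subseteq V.
$$
Only sets of out-neighbors of $u$ occur. So each nonempty $A$ occurs for at most $\Delta$ hidden nodes. Apply Cauchy–Schwarz to the coefficient of each $A$ in the sum, and then Parseval's identity. ∎

The second lemma handles the collisions between tags.

**Lemma 4.** *Fix the sample, $z_0\in\{0,1\}$ and $r>0$. Let*
$$
A\ge\sum_{u\in H}\max_{|z-z_0|\le r}|z^{Z_u}-1|^2,\qquad\gamma=\sqrt A/B\le1/2,\qquad0<x\le B/2.
$$
*Except with probability $6Ax^{-2}\exp\big(\frac A{B(1-\gamma)^2}\big)$ over the tags, the branch of $\hat\Psi$ that is real at $z_0$ is analytic on $|z-z_0|\le r/2$ and satisfies $|\hat\Psi-\Psi|\le2x+A/B$ there.*

*Proof.* For $|z-z_0|\le r$, put $a_u=z^{Z_u}-1$, so that $|a_u|\le\gamma B$. Let
$$
\hat\Phi=\frac1B\sum_bz^{N_b},\qquad\Phi=\mathbb E\hat\Phi=\prod_u(1+a_u/B)\neq0.
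$$
For $b\ne b'$,
$$
\mathbb E\big[z^{N_b}\bar z^{N_{b'}}\big]=\prod_u\Big(1+\frac{2\operatorname{Re}a_u}B\Big)\le|\Phi|^2,
$$
because each factor lies in $[0,|1+a_u/B|^2]$. Distinct tags thus have nonpositive covariance. For a single tag,
$$
\mathbb E|z|^{2N_b}=\prod_u\Big(1+\frac{2\operatorname{Re}a_u+|a_u|^2}B\Big)\le\prod_u\Big(\Big|1+\frac{a_u}B\Big|^2+\frac{|a_u|^2}B\Big)\le|\Phi|^2e^y,
$$
where $y=A/(B(1-\gamma)^2)$. Hence the analytic function $\zeta=\hat\Phi/\Phi-1$ satisfies
$$
\mathbb E|\zeta|^2\le(e^y-1)/B\le4Ae^y/B^2.
$$
By Cauchy–Schwarz on its Taylor series, the maximum of $|\zeta|^2$ on the disc of radius $r/2$ is at most $4/3$ times its mean on the circle of radius $r$. By Markov's inequality, except with the stated probability, $|\zeta|\le x/B\le1/2$ on the smaller disc. On that event,
$$
\hat\Psi=B\sum_u\log(1+a_u/B)+B\log(1+\zeta),
$$
with principal logarithms. The claim follows from $|\log(1+w)-w|\le|w|^2$ and $|\log(1+w)|\le2|w|$, valid for $|w|\le1/2$. ∎

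## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $X$ be the number of nodes of $W$ required by the groups. It has mean $\bar X$ and variance at most $d^*\bar X=o(n^2)$. Whp $X\le n/4$ and $h\le3n/8$, so the groups fit. We ignore the complementary event.

For $y\ge1$, let $f_y$ count the groups with exactly $y$ sampled nodes in $W$. By Poisson thinning, the $f_y$ are independent Poisson variables whose means are the coefficients of $z^y$ in $\psi_i$. Their two joint laws are thus at distance at most $\|\psi_2-\psi_1\|$. If $\Delta=1$, thinning also shows that the $N_b$ are independent, with generating functions $e^{p_b\psi_i}$.

Let $X'$ count the sampled nodes of $W$ outside all groups. The placement is uniform, and the answers of nodes in $U$ do not depend on the groups. So the conditional law of the named data given $((f_y),X')$ does not depend on $i$. When $\Delta=1$, the same holds for the tagged ARD given $((N_b),X')$. It remains to remove $X'$.

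If $q=1$, then $X'$ is a function of $(f_y)$, and also of $(N_b)$. Otherwise, given the groups, $X'$ is $\mathrm{Bin}(|W|-X,q)$ and is independent of $(f_y)$ and $(N_b)$. For $l\ge n/4$, the distance between $\mathrm{Bin}(l,q)$ and $\mathrm{Bin}(l+1,q)$ is
$$
q\max_j\Pr[\mathrm{Bin}(l,q)=j]=O(\sqrt{q/n}).
$$
Replacing $X'$ by an independent $\mathrm{Bin}(|W|-\lfloor\bar X\rfloor,q)$ variable therefore changes each joint law by $O\big(\sqrt{q/n}\,(1+\sqrt{d^*\bar X})\big)=o(1)$. ∎

*Proof of Lemma 2.* Put $a=\sqrt{\delta/s}$. For each integer $|i|\le L$, place at $d_i=\delta+si^2$ the weight
$$
\omega_i=\frac{\binom{2L}{L+i}}{\binom{2L}L}\cdot\frac{a^2}{a^2+i^2}.
$$
Let $\mu_+$ collect the even $i$ and $\mu_-$ the odd $i$. For $1\le j\le L$,
$$
\sum_i(-1)^i\omega_id_i^j=\frac\delta{\binom{2L}L}\sum_i(-1)^i\binom{2L}{L+i}d_i^{j-1}=0,
$$
since $d_i^{j-1}$ is a polynomial in $i$ of degree less than $2L$. Partial fractions in $a^2$ and Euler's product for $\sinh$ give
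$$
\|\mu_+\|-\|\mu_-\|=\prod_{i=1}^L\frac{i^2}{a^2+i^2}\ge\frac{\pi a}{\sinh\pi a}.
$$
Also $\|\mu_+\|+\|\mu_-\|\le\sum_{i\in\mathbb Z}\frac{a^2}{a^2+i^2}=\pi a\coth\pi a$. Hence
$$
\frac{\|\mu_+\|}{\|\mu_-\|}\ge\frac{\cosh\pi a+1}{\cosh\pi a-1}=\coth^2(\pi a/2).
$$
Divide both measures by $\|\mu_-\|$ and take convex combinations. ∎

## C Proof of Theorem 2

Take $c=\eta/(64\ln(100/\eta))$ and $M_0$ large in terms of $\eta$. Then
$$
\lambda_0\le k,\qquad(100/\eta)^k\le M^{\eta/32},\qquad M^{-\eta/16}\le\epsilon/6.
$$
Choose $c'$ so that the hypothesis on $m$ gives $q\delta\ge\lambda_0$. Assumption 1 implies $h\ge M$.

Put $g_j=0$ for $j>k$, and note that $g_0=1$. Replacing $\hat\Psi$ by $\Psi$ in (2) gives
$$
\tilde h=h-\sum_{u\in H}g_{Z_u}.
$$

**Bias.** Newton's interpolation formula for the polynomial $d\mapsto Q(qd)$ gives
$$
\mathbb Eg_{Z_u}=(1-q)^{d_u}Q(qd_u).
$$
On $[\lambda_0,\lambda_0+4k]$, the numerator of $Q(x)$ has modulus at most $1$. For larger $x$, it has modulus at most $(x/k)^k\le e^x$, because $|T_k(y)|\le|2y|^k$ for real $|y|\ge1$. The denominator is at least
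$$
\tfrac12\big(1+\sqrt{\lambda_0/k}\big)^k\ge\tfrac12\,2^{\sqrt{\lambda_0k}}=3/\epsilon.
$$
Since $qd_u\ge\lambda_0$ and $(1-q)^{d_u}\le e^{-qd_u}$, we get $|\mathbb E\tilde h-h|\le\epsilon h/3$.

**Coefficients.** By the mean value theorem for finite differences, $|g_j|\le\max_{[0,k]}|Q^{(j)}|$. At complex points within distance $k$ of $[0,k]$, the argument of $T_k$ in the numerator has modulus at most $2$. So $|Q|\le(2+\sqrt5)^k\le5^k$ there. Cauchy's estimate gives $|g_j|\le j!\,k^{-j}5^k\le5^k$ for $j\le k$.

**Sampling error.** Lemma 3 gives $\operatorname{Var}\tilde h\le25^kh^2/M$. By Chebyshev's inequality, $|\tilde h-\mathbb E\tilde h|\le hM^{-\eta/16}$ except with probability $M^{-1/2}$.

**Decoding error.** We have $h/B\le(1-\eta)\ln h$. This follows from the hypothesis if $B\le h$, and from $h\ge M_0$ otherwise. Apply Lemma 4 with
$$
z_0=0,\qquad r=\eta/10,\qquad A=(1+r)^2h,\qquad x=h^{1-\eta/8}.
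$$
Here $\gamma=O(\ln h/\sqrt h)$ and $x\le B/2$. For large $M_0$,
$$
\frac A{B(1-\gamma)^2}\le(1+\eta/2)(1-\eta)\ln h\le(1-\eta/2)\ln h.
$$
So, except with probability $12h^{-\eta/4}$, we have $|\hat\Psi-\Psi|\le3h^{1-\eta/8}$ on $|z|\le\eta/20$. Cauchy's estimate for the coefficients then gives
$$
|\hat h-\tilde h|\le3(k+1)(100/\eta)^kh^{1-\eta/8}\le hM^{-\eta/16}.
$$

The three errors total at most $2\epsilon h/3\le\epsilon h/(1+\epsilon)$, which implies $\mathcal E\le1+\epsilon$. The failure probabilities total at most $13M^{-\eta/4}$. ∎

## D Proof of Theorem 4

Constants may depend on $\kappa$, $L$ and $\beta$. Put $\theta=2\operatorname{artanh}\kappa^{-1/2}$, so that $\cosh\theta=\frac{\kappa+1}{\kappa-1}$. Let
$$
Q_j(x)=\frac{T_j\big(\frac{\kappa+1-2x}{\kappa-1}\big)}{\cosh j\theta}.
$$
Then $Q_j(0)=1$ and $|Q_j|\le1/\cosh j\theta$ on $[1,\kappa]$. Moreover $\beta_L^2=\frac{\cosh L\theta+1}{\cosh L\theta-1}$.

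### D.1 Upper Bound

Write $(x)_j$ for the falling factorial. All $O_P$ and $o_P$ terms below are uniform over $\mathcal I$. We first show that
$$
\hat\Psi^{(j)}(1)=q^j\sum_u(d_u)_j+o_P(h_0\lambda^j),\qquad1\le j\le L.\tag{4}
$$

The variable $\Psi^{(j)}(1)=\sum_u(Z_u)_j$ has mean $q^j\sum_u(d_u)_j$. The square of $(x)_j$ is a fixed linear combination of $(x)_j,\dots,(x)_{2j}$, so $\mathbb E[((Z_u)_j)^2]=O(\lambda^j(1+\lambda)^j)$. Lemma 3 yields
$$
\operatorname{Var}\Psi^{(j)}(1)=O\big((h_0\lambda^j)^2/\Lambda_j\big).
$$
Since $\hat\Psi'(1)=\Psi'(1)$, this proves (4) when $L=1$.

For $L\ge2$, let $B'=h_0/t\le B$. Then $B'\ge\Lambda_2\to\infty$. Take $r^2=1/(t\lambda(1+\lambda))$, so that $\lambda r\le1$ and $\lambda r^2\le1$. On $|z-1|\le r$ we have $|z^{Z_u}-1|\le(1+r)^{Z_u}-1$. With $y=qd_u\le\kappa\lambda$, the binomial generating function gives
$$
\mathbb E\big((1+r)^{Z_u}-1\big)^2\le(e^{yr}-1)^2+e^{2yr}(e^{yr^2}-1)=O(1/t).
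$$
The sum in Lemma 4 is therefore $O_P(B')$. Apply that lemma at $z_0=1$, with $A$ a large constant times $B'$ and $x$ a still larger constant times $\sqrt{B'}$. It shows that the maximum of $|\hat\Psi-\Psi|$ on $|z-1|\le r/2$ is $O_P(\sqrt{B'})$. By Cauchy's estimate,
$$
|\hat\Psi^{(j)}(1)-\Psi^{(j)}(1)|=O_P\big(\sqrt{B'}\,r^{-j}\big)=O_P\big(h_0\lambda^j\Lambda_j^{-1/2}\big).
$$
This proves (4).

Write $x^j=\sum_{i=1}^js_{ji}(x)_i$, and set
$$
\hat F_j=\sum_{i=1}^js_{ji}\,q^{-i}\,\hat\Psi^{(i)}(1).
$$
By (4), $\hat F_j=F_j+o_P(h_0\delta^j)$. For a fixed polynomial $P(x)=\sum_{j=1}^La_jx^j$, define $\hat h(P,\sigma)=\sum_ja_j\hat F_j/\sigma^j$. Uniformly in $\sigma\ge\delta/(3\kappa)$,
$$
\hat h(P,\sigma)=\sum_{u\in H}P(d_u/\sigma)+o_P(h).
$$

If $\delta$ is known, use $\hat h(P,\delta)$ with $P=\coth(L\theta)(1-Q_L)$. This polynomial maps $[1,\kappa]$ into $[1/\beta_L,\beta_L]$.

If $L=2k$, take $P=\beta_L(1-Q_k^2)$. It is at most $\beta_L$ on all of $\mathbb R$, and at least $\beta_L\tanh^2(k\theta)=1/\beta_L$ on $[1,\kappa]$. Use
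$$
\hat h=\sup\big\{\hat h(P,\sigma):\ \sigma\ge\hat F_2/(2\kappa\hat F_1)\big\}.
$$
Since $F_2/F_1\in[\delta,\kappa\delta]$, the lower limit on $\sigma$ lies in $[\delta/(3\kappa),\delta]$ whp. Every admissible $\sigma$ then gives at most $\beta_Lh+o_P(h)$, and $\sigma=\delta$ gives at least $h/\beta_L-o_P(h)$. This proves (a). ∎

### D.2 Lower Bound

Adding the distances of the individual tags, as in Theorem 1, would lose a factor $\sqrt B$ here. The next lemma avoids this loss.

**Lemma 5.** *Let $J$ be a finite set of positive integers, and write $X_k=z^k-1$. For $i=1,2$, let $\phi_i$ be a finite nonnegative combination of $X_1,X_2,\dots$ in which each $X_k$ with $k\in J$ has coefficient at least $\omega>0$. Suppose that*
$$
\phi_2-\phi_1=\sum_{\alpha\ne0}c_\alpha\prod_{k\in J}X_k^{\alpha_k},
$$
*a finite sum over multi-indices. Then the $B$-fold products of the laws with generating functions $e^{\phi_1}$ and $e^{\phi_2}$ are at distance at most*
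$$
\Big(B\sum_\alpha c_\alpha^2\,\alpha!\,\omega^{-|\alpha|}\Big)^{1/2}.
$$

*Proof.* Define the Charlier polynomials by $\sum_j\pi_j(l)x^j/j!=e^{-x}(1+x/\omega)^l$. For $Y\sim\mathrm{Poisson}(\omega)$, this generating function gives
$$
\mathbb E[\pi_j(Y)z^Y]=(z-1)^je^{\omega(z-1)},\qquad\mathbb E[\pi_i(Y)\pi_j(Y)]=\mathbf 1_{i=j}\,j!\,\omega^{-j}.
$$
For $y\in[0,1]$, let $P_y$ be the law with generating function $e^{(1-y)\phi_1+y\phi_2}$. It is the law of $Z=\sum_{k\in J}kY_k+Y'$, where the $Y_k$ are independent $\mathrm{Poisson}(\omega)$ variables and $Y'$ is independent of them. Set
$$
\xi=\sum_\alpha c_\alpha\prod_{k\in J}\pi_{\alpha_k}(Y_k).
$$
Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=\sum_\alpha c_\alpha^2\alpha!\,\omega^{-|\alpha|}$. Also $\mathbb E[\xi z^Z]=(\phi_2-\phi_1)\,\mathbb Ez^Z$, which means that $\partial_yP_y(l)=\mathbb E[\xi\mathbf 1_{Z=l}]$. With independent copies $\xi_1,\dots,\xi_B$, the product rule gives
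$$
\|\partial_yP_y^{\otimes B}\|\le\mathbb E|\xi_1+\dots+\xi_B|\le\sqrt{B\,\mathbb E\xi^2}.
$$
Integrate over $y$. ∎

**The two measures.** We may assume $\beta\ge1$. For points $0<x_0<\dots<x_L$, let $w_i=\prod_{j\ne i}x_j/(x_j-x_i)$, which has sign $(-1)^i$. Lagrange interpolation gives $\sum_iw_iP(x_i)=P(0)$ whenever $\deg P\le L$. Hence $\sum_iw_i=1$, and the positive and negative parts of $w$ have the same moments of orders $1,\dots,L$.

At the points $x_i=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{i\pi}L$, the choice $P=Q_L$ gives $\sum_i|w_i|=\cosh L\theta$. The masses of the two parts then have ratio $\beta_L^2$. By continuity, the ratio still exceeds $\beta^2$ at nearby rational points $k_i/K\in(1,\kappa)$.

Let $J=\{k_0,\dots,k_L\}\cup\{k_0+1\}$. Move the two parts to the integers $k_i$, add the same small mass to both at every point of $J$, and rescale. We obtain fixed measures $\mu_1,\mu_2$, positive on all of $J$, with equal moments of orders $1,\dots,L$ and
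$$
\|\mu_1\|=1,\qquad\beta^2<\|\mu_2\|\le\kappa.
$$
The last inequality follows from the equality of first moments.

Put $s=\lfloor\delta/K\rfloor$. Since $\delta\to\infty$, eventually $sJ\subset[\delta,\kappa\delta]$. For $\Delta'\in\{1,\Delta\}$, define
$$
\nu_i(sk)=\frac{3h_0}{2\Delta'}\,\mu_i(k),\qquad k\in J.
$$
We have $h_0/\Delta\ge\Lambda_L\to\infty$. So whp the instances $\Pi(\nu_i,\Delta')$ belong to $\mathcal I$, and their sizes are separated by a factor greater than $\beta^2$. The bound $n\ge12\kappa h_0\delta$ gives the hypotheses of Lemma 1 whenever $q=1$ or $\lambda\to0$.

It remains to choose $\Delta'$ so that the data are at distance $o(1)$. Passing to subsequences, it suffices to treat three cases.

**Case 1: $\Delta\ge t^L$.** Since $h_0/\Delta\to\infty$ and $\Lambda_{L+1}\to0$, we have $\lambda\to0$. Take $\Delta'=\Delta$. (The same cloning device appears in [5].) By Lemma 1(a) and (1), even the named data are at distance at most
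$$
o(1)+\frac{3\kappa h_0}\Delta\sum_{j>L}\frac{(2\kappa\lambda)^j}{j!}=o(1)+O(\Lambda_{L+1}).
$$

**Case 2: $\Delta<t^L$ and $\lambda\to0$.** Here $t=h_0/B>1$. Take $\Delta'=1$ and $\phi_i=\psi_i/B$. The coefficient of $z$ in $\phi_i$ is at least $\frac32t\lambda(1-\kappa\lambda)$, which eventually exceeds $t\lambda$. Apply Lemma 5 with the set $\{1\}$, with $\omega=t\lambda$, and with the expansion (1) divided by $B$. The squared distance between the product laws is at most
$$
B\,(3\kappa t)^2\sum_{j>L}\frac{(\kappa^2\lambda/t)^j}{j!}=O\big(h_0\lambda^{L+1}t^{-L}\big)=O(\Lambda_{L+1}).
$$
Lemma 1(b) completes this case.

**Case 3: $\Delta<t^L$ and $\lambda$ is bounded away from $0$.** Here $t=h_0/B>1$ and $h_0t^{-L}\to0$. Take $\Delta'=1$, and give the estimator a census, from which any sample can be simulated. In the product laws of Lemma 1(b), $N_b/s$ has generating function $e^{\phi_i}$ with $\phi_i=\frac32t\sum_k\mu_i(k)X_k$. Thus $\phi_2-\phi_1=\frac32tP$ for the fixed polynomial
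$$
P=\sum_{k\in J}(\mu_2(k)-\mu_1(k))X_k=\sum_{j=L+1}^{k^*}e_j(z-1)^j,\qquad k^*=\max J.\tag{5}
$$

We claim that $P$ can be written as a polynomial in $(X_k)_{k\in J}$ whose monomials all have degree at least $L+1$. Let $a=k_0$, so that $a,a+1\in J$. Multiply $P$ by the expansion
$$
1=(z^a-X_a)^{k^*+L}=\sum_i\binom{k^*+L}i(-X_a)^iz^{a(k^*+L-i)}.
$$
For $i\ge L$, use the first expression in (5) and $z^a=1+X_a$. All resulting monomials have degree at least $i+1$. For $i<L$, use the second expression and the identity
$$
z^{a(k^*+L-i)}(z-1)^j=(1+X_a)^{k^*+L-i-j}(X_{a+1}-X_a)^j.
$$
The first exponent on the right is nonnegative, so all resulting monomials have degree at least $j\ge L+1$. This proves the claim.

Apply Lemma 5 with $\omega=\frac32t\min_{i,\,k\in J}\mu_i(k)$. The squared distance between the product laws is
$$
O\big(Bt^2t^{-L-1}\big)=O\big(h_0t^{-L}\big)=o(1).
$$
Lemma 1(b) completes this case and the proof of (b). ∎
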